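# How Many Dominant Directions Can the Average Historical Gradient Identify?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods fine-tune large language models from forward passes alone, and low-rank perturbations keep their variance manageable. AHZO [9] learns the perturbation subspace: every $\nu$ steps, each $m\times n$ layer keeps the top $p$ singular directions of its Average Historical Gradient (AHG) and redraws the rest of its basis. All layers, however, read the same scalar finite difference. We ask how many dominant directions the whole network can then hold at once. For a fixed gradient of any bounded rank, we derive the exact high-dimensional limit of the subspace recursion. Every candidate direction first gains alignment, and then the weaker ones are eliminated in finite time. The number of survivors in the entire network is either one or less than $\nu/\sqrt{mn}$, and this bound is sharp. For $\nu\le 2\sqrt{mn}$, only one direction of one layer survives, with squared cosine $\nu^2/(\nu^2+m\nu+mn)$. We also prove a finite-size ceiling on alignment that holds at all times, for any spectrum and any minibatch noise.

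## 1 Introduction

Backpropagation through a large language model (LLM) needs much more memory than inference. MeZO [12] avoids this cost by estimating gradients from loss differences along random perturbations. Because such estimates are very noisy, LOZO [7] and SubZero [19] confine the perturbations to random low-rank subspaces.

A random subspace captures little of the gradient, so Fang et al. [9] proposed AHZO, which learns its subspaces at no extra query cost. Each layer holds $r$ basis vectors. After $\nu$ steps it keeps the $p$ directions that dominate its accumulated update and replaces the other $r-p$ at random. A network with $\mathcal L$ layers is thus meant to identify $p\mathcal L$ dominant directions.

This count treats the directions as independent, but they share one scalar measurement per step. A well-aligned direction contributes more to that scalar, and its contribution is noise for every other direction. This suggests a question: **how many directions can the recursion hold at the same time?** Our contributions are as follows.

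- We prove that the alignments converge, from the random initialization, to an explicit system of competing differential equations (Theorem 1).
- We find the exact capacity of this system. With $\kappa=\lim\nu/\sqrt{mn}$, at most $\max\{1,\lceil\kappa\rceil-1\}$ directions survive in the whole network, whatever $r$, $p$ and $\mathcal L$ are. The bound is attained whenever the network has that many exploit slots (Theorem 2). An eliminated layer does not recover, even if its gradient becomes the largest (Corollary 1).
- We prove a non-asymptotic ceiling on alignment that applies at the sizes used in practice (Theorem 3).

## 2 Related Work

**Adaptive Subspaces in ZO Fine-tuning.** AGZO [11] and AIM-ZO [18] build subspaces from activations. AdaSub-ZO [14] learns them from finite differences by a different rule, and Allen et al. [2] estimate low-rank gradients by matrix sensing. For AHZO, the convergence bound of [9] takes the alignment as an input, and its Corollary 1 asserts a dimension-free lower bound on that alignment (see Remark 3). To our knowledge, no earlier work determines how learned directions interact through the shared finite difference.

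**Randomized Subspace Iteration.** Without estimation noise, and with one layer, $p=1$ and $r=2$, the recursion is the random-plane Rayleigh–Ritz method. Bresch and Melnyk [6] prove its global linear convergence. Wang, Eldar and Lu [17] obtain differential-equation limits and phase transitions for subspace trackers with an externally given noise level. We follow their scaling-limit viewpoint. In our problem the learned directions generate the noise themselves, and the drift is singular at zero alignment.

**Borrowed Tools.** The first periods behave like incremental PCA [3], which we handle by standard stochastic approximation and a trap-avoidance theorem [5, 13]. Our Lyapunov function is of Cohen–Grossberg type [8], and the elimination mechanism resembles Ostwald ripening [10]. Theorem 3 adapts Wahl's equivariant Cramér–Rao argument [16].

## 3 Preliminaries

### 3.1 The Subspace Recursion of AHZO

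Fix $1\le p<r$ and put $h=r-p$. In period $j$, layer $\ell$ has an orthonormal basis $U_\ell=[U_{\rm exploit},U_{\rm explore}]\in\mathbb R^{m\times r}$. Let $P_{\ell,j}$ be the projector onto its $p$ exploit columns. The $h$ explore columns are uniformly random in the orthogonal complement, as in [9, Eq. (13)]. The initial bases are independent and uniform.

Step $t$ perturbs the weights along $U_\ell V_{\ell,t}$, where the $V_{\ell,t}\in\mathbb R^{r\times n}$ are independent standard Gaussian matrices. If $G_{\ell,t}$ is the gradient, the directional derivative and the accumulated coefficients are

$$\Phi_t=\sum_{\ell}\langle U_\ell^\top G_{\ell,t},V_{\ell,t}\rangle,\qquad \Psi_\ell=\sum_{t=1}^{\nu}\Phi_tV_{\ell,t}.\tag{1}$$

The AHG is a multiple of $U_\ell\Psi_\ell$. With $\Pi_\ell$ the top-$p$ eigenprojector of $\Psi_\ell\Psi_\ell^\top$ (ties broken uniformly), the update is

$$P_{\ell,j+1}=U_\ell\Pi_\ell U_\ell^\top.\tag{2}$$

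### 3.2 Alignment with a Frozen Gradient

The main results take $G_{\ell,t}=G_\ell$, so that the target does not move and there is no minibatch noise. This describes AHZO exactly on a linear loss. Since (2) is scale invariant, it is also the limit of full-batch AHZO on any $C^1$ loss, over any fixed number of periods, as the learning rate and perturbation size tend to zero.

A *direction* $i$ is a left singular vector $a_i$ of some $G_\ell$, with squared singular value $\lambda_i>0$. Its *alignment* is the cosine $\varepsilon_i(j)=\|P_{\ell,j}a_i\|$. A direction is a *candidate* if it is among the top $p$ of its layer. We number the candidates of all layers together, so that $\lambda_1>\dots>\lambda_N$.

## 4 Methods

### 4.1 The Limitations of the AHG

Stack the matrices $U_\ell^\top G_\ell$ and normalize them to a unit vector $\widehat H$. Write $V_t=\zeta_t\widehat H+V_t^\perp$. The $\zeta_t$ are standard normal and independent of the $V_t^\perp$, and $\Phi$ is a positive multiple of $\zeta$. Hence

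$$\Psi/\|\Phi\|=\chi\widehat H+Z,\qquad \chi^2=\|\zeta\|^2\sim\chi^2_\nu,\tag{3}$$

where $Z$ is independent of $\chi$ and standard Gaussian on the orthogonal complement of $\widehat H$.

The squared signal in (3) is about $\nu$ for the whole network, however well the subspaces are aligned. A direction can gain signal only at the expense of the others.

### 4.2 Balancing Exploration against Truncation

We first describe the balance informally. Direction $i$ receives squared signal $\theta_i\approx\nu\lambda_i\varepsilon_i^2/\sum_{i'}\lambda_{i'}\varepsilon_{i'}^2$. In one period, exploration adds about $h(1-\varepsilon_i^2)/m$ to $\varepsilon_i^2$, and the noisy truncation removes about $h\varepsilon_i^2(\theta_i+n)/\theta_i^2$. Define

$$\frac1D=\frac1\nu+\frac n{\nu^2}+\frac1m,\qquad(\alpha,\beta,\gamma)=\lim\Big(\frac D\nu,\frac{Dn}{\nu^2},\frac Dm\Big),\tag{4}$$

so that $\alpha+\beta+\gamma=1$. In the variables $y_i=m\lambda_i\varepsilon_i^2/D$ and $\tau=hj/D$, the balance reads

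$$\dot y_i=\lambda_i-\gamma y_i-\alpha S-\frac{\beta S^2}{y_i},\qquad S=\sum_{i=1}^Ny_i.\tag{5}$$

By *the solution* of (5) we mean the continuous nonnegative path with $y_i(\tau)/\tau\to\lambda_i$ as $\tau\downarrow0$, in which each coordinate obeys (5) until it returns to zero and then stays there. Lemma 6 shows that it exists and is unique. For non-candidates we set $y_i\equiv0$.

## 5 Convergence Analysis

**Assumption 1. *Frozen Low-Rank Gradient:*** $G_{\ell,t}=G_\ell\neq0$. The numbers $\mathcal L,r,p$, the ranks of the $G_\ell$ and their nonzero singular values are fixed, and these singular values are all distinct. The ranks may exceed $r$.

**Assumption 2. *High Dimension:*** $D\to\infty$, the limits in (4) exist, and $\beta>0$.

When $m$ and $n$ are comparable, Assumption 2 covers all periods $\sqrt n\ll\nu=O(n)$, along subsequences. We write $\kappa=\sqrt{\gamma/\beta}=\lim\nu/\sqrt{mn}$. All proofs are in Appendix A.

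**Theorem 1 (Exact limit).** *Under Assumptions 1 and 2, for every direction $i$ and every $T<\infty$,*

$$\max_{j\le TD/h}\Big|\frac{m\lambda_i}{D}\,\varepsilon_i(j)^2-y_i(hj/D)\Big|\to0\quad\text{in probability}.\tag{6}$$

**Theorem 2 (Capacity).** *There is a $K\ge1$ such that $y_{K+1},\dots,y_N$ vanish in finite time and $y_1,\dots,y_K$ converge to positive limits. The limiting shares $\pi_i=\lim y_i/S$ satisfy*

$$\sum_{i\le K}\pi_i=1,\qquad \frac{\gamma\pi_i+\alpha+\beta/\pi_i}{\lambda_i}\ \text{ is the same for all }i\le K.\tag{7}$$

*Moreover,*

$$K=1\quad\text{or}\quad K<\kappa.\tag{8}$$

*Conversely, if $2\le N<\kappa$ and $\lambda_1/\lambda_N$ is close enough to $1$, then $K=N$.*

**Remark 1 (One survivor).** Let the dimensions tend to infinity and then let $\tau\to\infty$. The survivors satisfy

$$\varepsilon_i^2\sim\frac{(\pi_i\nu)^2}{(\pi_i\nu)^2+m\,\pi_i\nu+mn}.\tag{9}$$

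If $\kappa\le2$, then $K=1$ and $\pi_1=1$. The largest singular direction in the network reaches $\varepsilon_1^2\sim D/m$, far above the random level $p/m$, and every other direction has $\varepsilon_i^2=o(D/m)$. The expected first-order decrease of the loss is proportional to $\sum_\ell\|U_\ell^\top G_\ell\|_F^2$, so asymptotically all of it comes from one layer. Raising $p$ or $r$ does not change this outcome.

**Remark 2 (Comparison with a single SVD).** The proof shows that every survivor except possibly the weakest has $\pi_i>1/\kappa$, that is, squared signal above $\sqrt{mn}$. This is the spectral detection threshold for an $m\times n$ Gaussian matrix [4], although (2) only decomposes $r\times n$ matrices. Iteration sustains at most one direction below that threshold.

**Corollary 1. *No Recovery:*** *Suppose all coordinates of layer $\ell$ are zero at time $\tau_1>0$. From period $\lfloor\tau_1D/h\rfloor$ on, multiply $G_\ell$ by any fixed positive constant. Then (6) still holds with the same $y$.*

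Thus exploration does not restore an eliminated layer within $O(D)$ periods, the time in which the subspaces were first learned. The next result needs neither assumption.

**Theorem 3 (Finite-size ceiling).** *Let the gradients in (1) be arbitrary random matrices. Assume only that the $V_{\ell,t}$ of each period are independent of the collection formed by the past, the current bases and that period's gradients. Put $d=r\nu$, or $d=r$ if the gradient is constant within each period. If $n>d+r+3$, then for all $\ell$, all $j$ and every fixed unit vector $a$,*

$$\sqrt{\mathbb E\|P_{\ell,j}a\|^2}\le\sqrt{\frac pm}+\sqrt{\frac{r-1}{r-p}}\;\frac{\nu+(r+3)^2}{\sqrt{m(n-d-r-3)}}.\tag{10}$$

**Remark 3 (Sharpness and the earlier guarantee).** For $\sqrt n\ll\nu\ll\min\{n,\sqrt{mn}\}$, (9) shows that (10) is sharp up to the factor $\sqrt{(r-1)/(r-p)}$, which is $1$ when $p=1$. For a linear loss, the smoothness constant is zero and Corollary 1 of [9] would give perfect alignment. By (10), that corollary cannot hold as stated. Its proof replaces the AHG by its mean, which removes the term $Z$ in (3).

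## 6 Numerical Evaluation

Table 1 evaluates (10) for the attention matrices of OPT-13B ($m=n=5120$), with $r=8$, $p=4$, $d=r\nu$ and the periods used in [9]. These are values of a formula, not training results.

*Table 1: Upper bounds on the root-mean-square alignment.*

| Period $\nu$ | 50 | 100 | 200 | 300 |
|---|---|---|---|---|
| $\nu/\sqrt{mn}$ | 0.010 | 0.020 | 0.039 | 0.059 |
| Bound (10) | 0.075 | 0.091 | 0.129 | 0.178 |

A random subspace gives $0.028$. The asymptotic threshold for a second survivor corresponds to $\nu=10240$.

## 7 Conclusion

The directions learned by AHZO share a signal budget of $\nu$ per period. Exploration feeds every candidate, but truncation eliminates those whose share becomes too small. Holding $K\ge2$ directions requires a period longer than $K\sqrt{mn}$, and such a period suffices for $K$ candidates of nearly equal strength.

## A Convergence Analysis

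### A.1 Assumptions and Notation

Assumptions 1 and 2 hold until the proof of Theorem 3. They give $D\le\min\{m,\nu,\nu^2/n\}$ and $n\to\infty$. We write $\|\cdot\|$ for the operator norm, $\mathrm{eig}_a$ for the $a$-th largest eigenvalue, and $[\,\cdot\,]_p$ for truncation to the top $p$ eigenvalues. Positive constants $C,c_0$ may change from line to line. We drop layer and period indices where possible.

Let $G=A\Lambda^{1/2}B^\top$ be the thin SVD of a layer, with $\Lambda$ a decreasing diagonal $k\times k$ matrix. Define

$$Y=m\Lambda^{1/2}A^\top PA\Lambda^{1/2},\qquad g=\sqrt m\,\Lambda^{1/2}A^\top U_{\rm explore},\qquad H=\sqrt m\,U^\top A\Lambda^{1/2}.$$

The matrix $Y$ has rank at most $p$, and its diagonal entries are the numbers $m\lambda_i\varepsilon_i^2$. With $\Pi^\perp=I-\Pi$, one period is

$$Y_j^+=H^\top H=Y_j+gg^\top,\qquad Y_{j+1}=Y_j^+-R,\qquad R=H^\top\Pi^\perp H\succeq0.\tag{11}$$

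Given the past, each explore column is uniform on the unit sphere of $\ker P$. So $g$ has uniformly bounded conditional moments of each order, and

$$\mathbb E[gg^\top\mid\text{past}]=\frac{hm}{m-p}\Big(\Lambda-\frac Ym\Big).\tag{12}$$

Finally, put $s=\sum_\ell\operatorname{tr}Y_\ell^+$, which is positive almost surely.

### A.2 Lemmas

**Lemma 1. *One Period.*** *Condition on all the $H_\ell$. In each layer, $\Pi$ is the top-$p$ projector of $M=HH^\top+\mathcal E$, where $\|\mathcal E\|=O(s/\sqrt D)$ in every $L^q$, $q<\infty$. Put $\omega=\mathrm{eig}_{p+1}(HH^\top)+2\|\mathcal E\|$. If $HH^\top u=yu$ with $\|u\|=1$ and $y>0$, then*

$$\omega\le\|g\|^2+2\|\mathcal E\|,\qquad\|\Pi^\perp M\|\le\omega,\qquad\|R\|\le\omega,\qquad\|\Pi^\perp u\|\le\omega/y.\tag{13}$$

*Moreover, $\mathbb ER$ is diagonal in every eigenbasis of $Y^+$.*

*Proof.* The layer's block of (3) is $X=\chi HB^\top/\sqrt s+Z$. Put $c=s/\chi^2$ and $M=c(XX^\top-nI)$. Then

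$$\mathcal E=\sqrt c\,\big(H(ZB)^\top+ZBH^\top\big)+c\,(ZZ^\top-nI).$$

In every $L^q$ we have $\|ZB\|=O(1)$, $\|ZZ^\top-nI\|=O(\sqrt n)$ and $\nu/\chi^2=O(1)$. Since $\|H\|^2\le s$, we get $\|\mathcal E\|=O(s/\sqrt\nu+s\sqrt n/\nu)=O(s/\sqrt D)$.

Weyl's inequality gives $\mathrm{eig}_{p+1}(HH^\top)\le\|g\|^2$ and $\|\Pi^\perp M\|\le\omega-\|\mathcal E\|$. Hence $\|\Pi^\perp HH^\top\|\le\omega$, and (13) follows.

Let $(u_a,b_a)$ be singular pairs of $HB^\top$ with positive singular values. The map $X\mapsto(I-2u_au_a^\top)X(I-2b_ab_a^\top)$ is orthogonal and fixes $HB^\top$, so it preserves the law of $X$. It changes the sign of $u_a^\top\Pi^\perp u_{a'}$ for $a'\ne a$, which proves the last claim. □

Uniform estimates of the next kind are known [1]. We include a short proof.

**Lemma 2. *Eigenvalue Gaps.*** *Let $\Gamma$ be standard Gaussian in the space of symmetric $q\times q$ matrices with the Frobenius norm. For every symmetric $M$ and $1\le a<q$,*
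$$\mathbb E\big[(\mathrm{eig}_a(M+\Gamma)-\mathrm{eig}_{a+1}(M+\Gamma))^{-1}\big]\le q^{3/2}.$$

*Proof.* The function $f=\sum_{b\le a}\mathrm{eig}_b$ is convex and $\sqrt q$-Lipschitz. Where the spectrum is simple, its Laplacian is $\sum_{b\le a<b'}(\mathrm{eig}_b-\mathrm{eig}_{b'})^{-1}$. Its distributional Laplacian is a nonnegative measure. Gaussian integration by parts therefore bounds the expectation by $\mathbb E\langle\Gamma,\nabla f(M+\Gamma)\rangle\le q^{3/2}$. □

**Lemma 3. *Truncation Loss.*** *Fix $C,\delta>0$. In the setting of Lemma 1, uniformly over $s\le CD$, $\|g\|^2\le\sqrt D$ and $y\ge\delta D$,*

$$y\,\mathbb E\|\Pi^\perp u\|^2=h\Big(\frac s\nu+\frac{ns^2}{\nu^2y}\Big)+o(1).\tag{14}$$

*Proof.* Here $\omega=O(\sqrt D)$ and $c=O(1)$ in every $L^q$. Let $b$ be the right singular vector of $HB^\top$ paired with $u$. In orthonormal bases starting with $u$ and $b$, write

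$$X=\begin{pmatrix}x&z^\top\\z'&X_0\end{pmatrix},\qquad M=\begin{pmatrix}M_{11}&w^\top\\w&M_0+cz'z'^\top\end{pmatrix},$$

where $w=c(xz'+X_0z)$ and $M_0=c(X_0X_0^\top-nI)$. The signal $HB^\top$ is block diagonal in these bases. Thus $z$ and $z'$ are standard Gaussian, independent of each other and of $(\chi,x,X_0)$. Also $\|w\|$ and $|M_{11}-y|$ are at most $\|\mathcal E\|$.

Applying $\Pi^\perp$ to $Mu=M_{11}u+w$ and using (13) gives $\|y\Pi^\perp u+\Pi^\perp w\|\le2\omega^2/y$. Hence

$$y\,\mathbb E\|\Pi^\perp u\|^2=y^{-1}\mathbb E\|\Pi^\perp w\|^2+o(1).$$

*Decoupling.* Let $\Pi_0$ be the top-$(p-1)$ projector of $M_0$, and put $\Pi_0^\perp=I-uu^\top-\Pi_0$, which has rank $h$. We claim that

$$\|\Pi^\perp-\Pi_0^\perp\|_F^2=2\|\Pi^\perp u\|^2+2\|\Pi_0\Pi^\perp\|_F^2\to0$$

in probability. For $p=1$ this follows from (13). For $p>1$, the matrix $J=\Pi_0\Pi^\perp$ satisfies

$$M_0J-JM=-\Pi_0(cz'z'^\top+wu^\top)\Pi^\perp=O_{\mathbb P}(1).$$

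By interlacing, $\mathrm{eig}_{p+1}(M)\le\mathrm{eig}_p(M_0)+c\|z'\|^2$. Reading the last display in eigenbases of $M_0$ and $M$, it suffices to show that $\mathrm{eig}_{p-1}(M_0)-\mathrm{eig}_p(M_0)\to\infty$ in probability.

Let $Z_0$ be the standard Gaussian part of $X_0$ orthogonal to the range of $B$. Then $M_0/(c\sqrt{2n})$ is the sum of $(Z_0Z_0^\top-(n-k)I)/\sqrt{2n}$ and an independent matrix. By the central limit theorem, the first term can be coupled with a standard Gaussian symmetric matrix up to $o_{\mathbb P}(1)$. By Lemma 2, the gap divided by $c\sqrt n$ is bounded away from zero in probability. Since $s\ge\delta D$ and $\beta>0$, we have $c\sqrt n\to\infty$ in probability. This proves the claim.

By Cauchy–Schwarz and bounded convergence, replacing $\Pi^\perp$ by $\Pi_0^\perp$ changes $\mathbb E\|\Pi^\perp w\|^2$ by $o(D)$.

*Evaluation.* Independence gives

$$\mathbb E\big[\|\Pi_0^\perp w\|^2\mid\chi,x,X_0\big]=hc^2(x^2+n)+c\operatorname{tr}(\Pi_0^\perp M_0).$$

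Since $y>\|g\|^2$, Weyl's inequality bounds the bottom $h$ eigenvalues of $M_0$ in absolute value by $\omega+c\|z'\|^2$. So the last term is $O(\sqrt D)$ in $L^1$. Finally, $cx^2=y+O(\sqrt D)$ in $L^2$, $\mathbb Ec\sim s/\nu$ and $\mathbb Ec^2\sim s^2/\nu^2$. This yields (14). □

For smooth $\phi$, let $d\phi(Y)[E]$ be the derivative of the matrix function $\phi$ in direction $E$. In an eigenbasis of $Y$, it multiplies $E_{ab}$ by the divided difference $(\phi(y_a)-\phi(y_b))/(y_a-y_b)$.

**Lemma 4. *Limit Equation.*** *The processes $\tau\mapsto(Y_{\ell,\lfloor\tau D/h\rfloor}/D)_\ell$ are tight, and every limit $(\mathsf Y_\ell)$ is continuous. Put $S=\sum_\ell\operatorname{tr}\mathsf Y_\ell$. Almost surely, in each layer and for every $\phi\in C_c^\infty(0,\infty)$,*

$$\frac d{d\tau}\phi(\mathsf Y)=d\phi(\mathsf Y)[\Lambda]-\phi'(\mathsf Y)\big(\gamma\mathsf Y+\alpha SI+\beta S^2\mathsf Y^{-1}\big),\tag{15}$$

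*where the inverse is taken on the range of $\mathsf Y$.*

*Proof.* Fix $T$. By (11), both $s_j$ and $\sum_{i\le j}\operatorname{tr}R_i$ are at most $\sum_\ell(\operatorname{tr}Y_{\ell,0}+\sum_{i\le j}\|g_{\ell,i}\|_F^2)$. With probability tending to one, they are therefore at most $CD$, and $\|g_j\|^2\le\sqrt D$, for all $j\le TD/h$. Stop the process when one of these bounds fails. Fourth moments give $\max_j\omega_j=O_{\mathbb P}(D^{3/4})$.

Taylor's formula, applied to the two half-steps in (11), gives

$$\phi\Big(\frac{Y_{j+1}}D\Big)-\phi\Big(\frac{Y_j}D\Big)=\frac1Dd\phi\Big(\frac{Y_j}D\Big)[gg^\top]-\frac1Dd\phi\Big(\frac{Y_j^+}D\Big)[R]+O\Big(\frac{\|g\|^4+\|R\|^2}{D^2}\Big).$$

The remainders sum to $o_{\mathbb P}(1)$, because $\sum\|R_j\|^2\le\max\omega_j\sum\operatorname{tr}R_j$.

Suppose $\phi$ vanishes on $[0,\delta]$. In an eigenbasis of $Y^+$, an entry $R_{ab}$ contributes only if one of the two eigenvalues, say $y_a$, is at least $\delta D$. In that case $R_{ab}^2\le R_{aa}R_{bb}\le\omega^3/(\delta D)$, which has mean $O(\sqrt D)$. The martingale parts of the two main terms thus have total variance $O(D^{-1/2})$, and Doob's inequality makes them negligible.

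The conditional mean of the first main term is given by (12). By Lemma 1, only the entries $R_{aa}=y_a\|\Pi^\perp u_a\|^2$ enter the conditional mean of the second, and Lemma 3 evaluates them. Since $\|Y^+-Y\|/D\to0$, the integrated form of (15) holds with uniform error $o_{\mathbb P}(1)$.

In particular, each $\phi(Y/D)$ is within $o_{\mathbb P}(1)$ of a uniformly Lipschitz process. Such $\phi$ approximate the identity uniformly on $[0,C]$, which gives tightness and continuity. Passing to the limit along a countable dense family of $\phi$ gives (15). □

Equation (15) does not say how the path leaves zero. For that we use the following case of [13, Theorem 2.2.4], a corrected form of the theorem of [5].

> Let $x_{j+1}=x_j+(f(x_j)+\xi_{j+1}+\rho_{j+1})/(j+1)$ be adapted, where the $\xi_j$ are martingale differences with uniformly bounded conditional fourth moments. Let $f$ be smooth near a zero $x^*$ at which its Jacobian has an eigenvalue with positive real part. Suppose that on $\{x_j\to x^*\}$ we have $\sum\|\rho_j\|^2<\infty$, and that there the conditional variance of the unstable component of $\xi_j$ has positive lower limit. Then $\mathbb P(x_j\to x^*)=0$.

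**Lemma 5. *Initial Phase.*** *Every limit in Lemma 4 satisfies $\mathsf Y_\ell(\tau)/\tau\to[\Lambda_\ell]_p$ almost surely as $\tau\downarrow0$.*

*Proof.* **1) The recursion without estimation noise.** Let $\tilde Y_{j+1}=[\tilde Y_j+\tilde g_j\tilde g_j^\top]_p$. Here the $\tilde g_j$ are independent with $h$ independent $\mathcal N(0,\Lambda)$ columns, and $\tilde Y_0$ is a sum of $p$ outer products of such columns. We show that $\Theta_j=\tilde Y_j/(hj)\to[\Lambda]_p$ almost surely. For $k\le p$ this is the law of large numbers, so let $k>p$.

By interlacing, we can choose adapted orthonormal bases $O_j$ of the range of $\tilde Y_j$ such that

$$O_{j+1}^\top\tilde Y_{j+1}O_{j+1}\succeq O_j^\top(\tilde Y_j+\tilde g_j\tilde g_j^\top)O_j.$$

The martingale law of large numbers then gives $\liminf\mathrm{eig}_p(\Theta_j)\ge\Lambda_{kk}$. Also $\limsup\operatorname{tr}\Theta_j\le\operatorname{tr}\Lambda$. So $\Theta_j$ eventually stays in a fixed compact subset of the manifold of positive semidefinite matrices of rank $p$.

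Let $Q^\perp$ project onto $\ker\Theta$. The tangent projection $\mathcal T_\Theta E=E-Q^\perp EQ^\perp$ is the derivative of $[\,\cdot\,]_p$ at $\Theta$. Hence

$$\Theta_{j+1}=\Theta_j+\frac{F(\Theta_j)+\xi_{j+1}+\rho_{j+1}}{j+1},\qquad F(\Theta)=\mathcal T_\Theta(\Lambda-\Theta),\tag{16}$$

with $\xi_{j+1}=\mathcal T_{\Theta_j}(\tilde g_j\tilde g_j^\top/h-\Lambda)$ and $\rho_{j+1}=O(\|\tilde g_j\|^4/j)$.

The increments of $\frac12\|\Lambda-\Theta_j\|_F^2$ equal $-\|F(\Theta_j)\|_F^2/(j+1)$ plus the terms of an almost surely convergent series. So $\sum\|F(\Theta_j)\|_F^2/j<\infty$. The series $\sum(\xi_j+\rho_j)/j$ also converges. Therefore, if $\|F(\Theta_j)\|_F\ge\epsilon$ at a large index $j$, it stays above $\epsilon/2$ up to index $(1+c_\epsilon)j$, for some $c_\epsilon>0$. This can happen only finitely often, so $F(\Theta_j)\to0$. The zeros of $F$ are the restrictions $\Lambda_I$ of $\Lambda$ to index sets $I$ of size $p$. Since the steps tend to zero, $\Theta_j$ converges to one of them.

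Near $\Lambda_I$, the entries $\Theta_{ab}$ with $b\in I$ are coordinates on the manifold, and the entries with $a,b\notin I$ are of second order. In these coordinates the Jacobian of $F$ is diagonal. Its eigenvalues are $-1$ for $a\in I$ and $\Lambda_{aa}/\Lambda_{bb}-1$ for $a\notin I$. If $I\ne\{1,\dots,p\}$, one of them is positive, and the noise in that coordinate has limiting variance $\Lambda_{aa}\Lambda_{bb}/h>0$. The quoted theorem excludes this limit.

The same Jacobian shows that, on the manifold near $[\Lambda]_p$,

$$\langle\Theta-[\Lambda]_p,F(\Theta)\rangle\le-c_0\|\Theta-[\Lambda]_p\|_F^2.\tag{17}$$

For $k\le p$ we have $F(\Theta)=\Lambda-\Theta$ near $\Lambda$, so (17) holds as well.

**2) A fixed number of periods.** For each fixed $j$, $Y_j$ converges in law to $\tilde Y_j$. Indeed, by induction $s=O_{\mathbb P}(1)$, so $g$ is conditionally asymptotically Gaussian and $\mathcal E\to0$. If $k\le p$, then $\|R\|\le2\|\mathcal E\|\to0$.

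If $k>p$, the nonzero eigenvalues of $\tilde Y_j+\tilde g_j\tilde g_j^\top$ are almost surely simple. This follows by induction, since failure confines $\tilde g_j$ to the zero set of a nonzero polynomial. The top-$p$ projector is thus continuous at the limit, and $Y_{j+1}-[Y_j^+]_p\to0$.

**3) Up to period $\tau_0D$.** Now let $\Theta_j=(Y_{\ell,j}/(hj))_\ell$ and $\Theta^\star=([\Lambda_\ell]_p)_\ell$. Fix a small $\epsilon>0$, and condition on a past with $\|\Theta_j-\Theta^\star\|_F\le\epsilon$ and $j\le D$. In each layer the top $\min\{k,p\}$ eigenvalues of $Y_j$ exceed $c_0j$, and $\|\mathcal E\|=O(j/\sqrt D)$ in every $L^q$. We claim that

$$Y_{j+1}-[Y_j^+]_p=O\big(\sqrt{j/D}+1/j\big)\quad\text{in }L^2.$$

If $k\le p$, this follows from $\operatorname{tr}R\le k\omega^2/(c_0j)$. If $k>p$, the event $\|g\|^2>c_0j/2$ contributes $O(1/j)$. Off this event, let $\Pi_\star$ be the top-$p$ projector of $HH^\top$. The Davis–Kahan inequality gives $\|(\Pi-\Pi_\star)H\|\le C\|\mathcal E\|/\sqrt j$, and $\|\Pi_\star^\perp H\|\le\|g\|$. So the difference is at most $C(\|g\|\|\mathcal E\|/\sqrt j+\|\mathcal E\|^2/j)$, which proves the claim.

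Together with (12), the claim shows that $\Theta_j$ obeys (16) with centered noise of bounded variance and $\rho_{j+1}=O(\sqrt{j/D}+1/j)$ in $L^2$.

Choose a smooth nondecreasing $\psi$ that is $0$ on $[0,\epsilon^2/4]$ and $1$ on $[\epsilon^2,\infty)$. Take $j_0$ large and $\tau_0$ small. For $j_0\le j\le\tau_0D$, (17) makes the first-order drift of $\psi(\|\Theta_j-\Theta^\star\|_F^2)$ nonpositive, and the second-order term has mean at most $C_\epsilon/j^2$. By optional stopping, the probability of leaving the $\epsilon$-ball in this range is at most

$$\mathbb P(\|\Theta_{j_0}-\Theta^\star\|_F>\epsilon/2)+C_\epsilon/j_0.$$

By parts 1 and 2, the upper limit of this bound is below $\epsilon$ for large $j_0$. Hence $\limsup_{\tau\downarrow0}\|\mathsf Y(\tau)/\tau-\Theta^\star\|_F\le\epsilon$ with probability at least $1-\epsilon$. Let $\epsilon\to0$. □

**Lemma 6. *Well-posedness.*** *The solution of (5) exists, is unique and is bounded. Its coordinates can vanish only one at a time, starting from the last, and $y_1$ never vanishes. While $y_{i+1}>0$,*

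$$y_i-y_{i+1}\ge(\lambda_i-\lambda_{i+1})(1-e^{-\tau}).\tag{18}$$

*Proof.* The vector field is Lipschitz on each cone $\{\min_iy_i\ge c_0S\}$ and equals $(\lambda_i)$ at the origin. For small $c_0$ this vector is interior to the cone, so there is a unique local solution with the prescribed slope. The field is smooth while the coordinates are positive. For $i<i'$,

$$\frac d{d\tau}(y_i-y_{i'})=\lambda_i-\lambda_{i'}+(y_i-y_{i'})\Big(\frac{\beta S^2}{y_iy_{i'}}-\gamma\Big),\tag{19}$$

which gives (18). Also $\dot S\le\sum\lambda_i-S$, so the solution is bounded.

Each $y_i-\lambda_i\tau$ decreases, so the coordinates have limits at a finite endpoint of the interval of existence. By (18), only the last limit can be zero. We remove that coordinate and continue. A single remaining coordinate solves $\dot y_1=\lambda_1-y_1$ and stays positive. □

### A.3 Theorems

**Proof of Theorem 1.** It suffices to show that every limit $\mathsf Y$ in Lemma 4 equals $\operatorname{diag}(y)$. Suppose they agree on $[0,\tau_*]$, where $\tau_*\ge0$. We extend the agreement beyond $\tau_*$.

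*The rank stays constant.* If $\tau_*=0$, Lemma 5 shows that for small $\tau>0$ each layer has exactly $\min\{k,p\}$ positive eigenvalues, all simple.

Now let $\tau_*>0$, so that $S(\tau_*)>0$. Choose $\epsilon>0$ and a short interval after $\tau_*$ on which, in each layer:

- $\beta S^2/\epsilon>\|\Lambda\|$;
- the eigenvalues that were zero at $\tau_*$ stay below $\epsilon$;
- the other eigenvalues stay simple and above $2\epsilon$.

For $0<\delta<\epsilon$, take $\phi$ that vanishes outside $(\delta,2\epsilon)$ and is positive and nondecreasing on $(\delta,\epsilon]$. If $(x_a,v_a)$ are the eigenpairs of $\mathsf Y$, then (15) gives

$$\frac d{d\tau}\operatorname{tr}\phi(\mathsf Y)=\sum_{x_a>0}\phi'(x_a)\Big(v_a^\top\Lambda v_a-\gamma x_a-\alpha S-\frac{\beta S^2}{x_a}\Big)\le0.\tag{20}$$

This trace starts at zero, so the small eigenvalues never exceed $\delta$. Since $\delta$ is arbitrary, they stay zero.

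*The eigenvectors stay fixed.* Let $Q$ project onto the top $a$ eigenvectors of $\mathsf Y$, where $a$ is at most the rank. Locally in time, $Q=\phi(\mathsf Y)$ for a $\phi$ that is constant near each eigenvalue. By (15),

$$\frac d{d\tau}\operatorname{tr}(\Lambda Q)=2\sum_{b\le a<b'}\frac{(v_b^\top\Lambda v_{b'})^2}{x_b-x_{b'}}\ge0.$$

As $\tau\downarrow\tau_*$, $Q$ tends to the projector onto the first $a$ coordinates, by Lemma 5 or Lemma 6. That projector is the unique maximizer of $\operatorname{tr}(\Lambda Q)$ among projectors of rank $a$. Hence $Q$ stays equal to it, and $\mathsf Y$ stays diagonal.

*The eigenvalues solve (5).* Apply the equality in (20) with $\phi(x)=x$ near one positive eigenvalue and $\phi=0$ near the others. This gives (5), and Lemma 6 extends the agreement. The limit is deterministic and continuous, so the convergence is uniform on $[0,T]$ in probability. □

**Proof of Corollary 1.** The change multiplies $Y_\ell=o_{\mathbb P}(D)$ by a constant. Lemma 4 holds afterwards with the new $\Lambda_\ell$, since its proof only needs an initial trace of order $D$. The continuation argument for $\tau_*>0$ applies with a smaller $\epsilon$. It shows that $\mathsf Y_\ell$ stays zero, and the equations of the other layers are unchanged. □

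**Proof of Theorem 2.** By Lemma 6, after the last extinction the positive coordinates are $y_1,\dots,y_K$. If $K=1$, then $y_1\to\lambda_1$ and (7) holds. Let $K\ge2$.

*Convergence.* By (18), $S\ge s_0>0$ for $\tau\ge1$. A coordinate below $\beta s_0^2/(2\lambda_1)$ would then decrease at rate at least $\lambda_1$ and vanish. So the path eventually stays in a compact subset of $(0,\infty)^K$.

Let $q_i(x)\ge0$ solve $\alpha q+\beta q^2/x=(\lambda_i-\gamma x)_+$. Then $\dot y_i$ has the sign of $q_i(y_i)-S$. The function

$$\mathcal V(y)=\sum_{i\le K}\int_0^{y_i}q_i(x)\,dx-\frac{S^2}2$$

satisfies $\dot{\mathcal V}=\sum_i(q_i(y_i)-S)\dot y_i\ge0$, with equality only at equilibria. By LaSalle's principle, the limit set is a connected set of equilibria. By (18), each has $\pi_1>\dots>\pi_K$, where $\pi_i=y_i/S$.

*The bound.* Put $f(\pi)=\gamma\pi+\alpha+\beta/\pi$. At an equilibrium $f(\pi_i)=\lambda_i/S$, which is (7). Hence

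$$0<f(\pi_{K-1})-f(\pi_K)=(\pi_{K-1}-\pi_K)\Big(\gamma-\frac\beta{\pi_{K-1}\pi_K}\Big).$$

So $\kappa>0$ and $\pi_{K-1}\pi_K>\kappa^{-2}$. It follows that $\pi_{K-1}+\pi_K>2/\kappa$ and that $\pi_i>1/\kappa$ for $i<K$. Summing gives $1>K/\kappa$.

*The limit is a single point.* For $i<K$, $\pi_i$ is the root above $1/\kappa$ of $f(\pi_i)=(\lambda_i/\lambda_K)f(\pi_K)$. The right side exceeds $\min f$, so this root is an analytic function of $\pi_K\in(0,\infty)$. The sum $\sum_i\pi_i$ tends to infinity at both ends of that interval, so it equals $1$ at finitely many points. The limit set is therefore finite and connected, hence a point.

*Sharpness.* By homogeneity, take $\lambda_N=1$ and $\lambda_1=1+\epsilon$. Fix $\varrho\in(1/\kappa,1/N)$. For small $\epsilon$, we have $y_N>\varrho S$ at small positive times. While $y_N\ge\varrho S$, (19) and (5) give

$$\frac d{d\tau}(y_1-y_N)\le\epsilon-\Big(\gamma-\frac\beta{\varrho^2}\Big)(y_1-y_N),\qquad\dot S\ge N-\Big(\gamma+N\alpha+\frac{N\beta}\varrho\Big)S.$$

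Since $\gamma>\beta/\varrho^2$, we get $y_1-y_N\le C\epsilon\min\{\tau,1\}$ and $S\ge c_0\min\{\tau,1\}$, with constants independent of $\epsilon$. Therefore $y_N/S\ge1/N-C\epsilon/c_0>\varrho$ for small $\epsilon$. The condition $y_N\ge\varrho S$ never fails, so $K=N$. □

**Proof of Theorem 3.** Fix a layer and a period, and condition on the past, the bases and the period's gradients. Put

$$\mathcal I=\frac{(\nu+(r+3)^2)^2}{n-d-r-3},\qquad\varkappa=\Big(\sqrt p+\sqrt{(r-1)\mathcal I/h}\Big)^2.$$

We first show that

$$\mathbb E\Pi\preceq\frac{\varkappa}{\varkappa+h}I.\tag{21}$$

If all projected gradients vanish, then $\mathbb E\Pi=(p/r)I$ and (21) holds. Otherwise $\Phi\ne0$ almost surely.

**1) Splitting the AHG.** Choose a $d$-dimensional subspace of $\mathbb R^n$ containing the rows of every $U_\ell^\top G_{\ell,t}$. The parts of the $V_{\ell,t}$ orthogonal to it do not affect $\Phi$. So

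$$\Psi_\ell\Psi_\ell^\top/\|\Phi\|^2=\Gamma+W,\qquad\Gamma=X_1X_1^\top,\quad X_1\in\mathbb R^{r\times d},$$

where $W$ is standard Wishart with $n'=n-d$ degrees of freedom, independent of $X_1$.

Write $V_t=\zeta_t\widehat H_t+V_t^\perp$ as in Section 4.1, with $\zeta_t=0$ and $\widehat H_t=0$ when the projected gradient vanishes. Given $\zeta$, the matrix $X_1$ is Gaussian. By Cauchy–Schwarz, its mean has squared Frobenius norm at most $\theta=\|\zeta\|^2$, and $\theta$ is stochastically dominated by $\chi^2_\nu$. Its covariance is the identity minus a compression of $\sum_t\Phi_t^2\,\widehat H_t\otimes\widehat H_t/\|\Phi\|^2$, a positive semidefinite operator of trace one.

Consequently, the eigenvalues of $\mathbb E[\Gamma\mid\zeta]$ lie in $[d-1,d+\theta]$. Also $\operatorname{Var}(\langle E,\Gamma\rangle\mid\zeta)\le4\theta+2d$ for symmetric $E$ with $\|E\|_F=1$.

Take any orthonormal basis $e_1,\dots,e_r$, and put $\Omega_a=e_1e_a^\top-e_ae_1^\top$ for $a\ge2$. On symmetric matrices, the commutator map $\Gamma\mapsto[\Omega_a,\Gamma]$ has squared Hilbert–Schmidt norm $2(r+2)$. Separating mean and variance,

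$$\tfrac12\mathbb E\|[\Omega_a,\Gamma]\|_F^2\le\mathbb E(\theta+1)^2+(r+2)(4\nu+2d)\le(\nu+(r+3)^2)^2.\tag{22}$$

**2) The Cramér–Rao step.** Since $n'>r+3$, the Wishart density is $C^1$ with integrable gradient. Its logarithmic derivative along a traceless symmetric $E$ is $\sigma_E=\frac12(n'-r-1)\operatorname{tr}(EW^{-1})$. The inverse Wishart moments [15] give

$$\mathbb E\big[\operatorname{tr}(EW^{-1})^2\big]=\frac{2\|E\|_F^2}{(n'-r)(n'-r-1)(n'-r-3)}.$$

With (22), this yields $\mathbb E\sigma_{[\Omega_a,\Gamma]}^2\le\mathcal I$.

The map $\Gamma\mapsto\mathbb E[\Pi\mid\Gamma]$ commutes with orthogonal conjugation. Differentiate this identity along $e^{t\Omega_a}$, read the $(1,a)$ entry, and average over $\Gamma$:

$$|\mathbb E(\Pi_{11}-\Pi_{aa})|=|\mathbb E\,\Pi_{1a}\sigma_{[\Omega_a,\Gamma]}|\le\sqrt{\mathcal I\,\mathbb E\Pi_{1a}^2}.$$

Let $x=\mathbb E\Pi_{11}$. We have $\operatorname{tr}\Pi=p$ and $\sum_{a\ge2}\Pi_{1a}^2=\Pi_{11}-\Pi_{11}^2$. Summing over $a$ and using Cauchy–Schwarz and Jensen's inequality gives

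$$rx-p\le\sqrt{(r-1)\mathcal I\,x(1-x)}.$$

So $x<1$, and $v=\sqrt{hx/(1-x)}$ satisfies $v^2-p\le v\sqrt{(r-1)\mathcal I/h}$. Thus $v^2\le\varkappa$. Since $e_1$ was arbitrary, (21) follows.

**3) Iteration.** Remove the conditioning. By (2) and (21),

$$\mathbb EP_{j+1}\preceq\frac\varkappa{\varkappa+h}\Big(\mathbb EP_j+\frac h{m-p}(I-\mathbb EP_j)\Big).$$

The right side is monotone in $\mathbb EP_j$ and has the fixed point $\frac{\varkappa}{\varkappa+m-p}I$. Since $\varkappa\ge p$, this fixed point lies between $\mathbb EP_0=(p/m)I$ and $(\varkappa/m)I$. Hence $\mathbb EP_j\preceq(\varkappa/m)I$ for all $j$, which is (10). □

## B Limitations

Theorems 1 and 2 concern a frozen gradient, layers of equal shape, and depth and ranks that stay fixed as the dimensions grow. They cover any fixed multiple of $D$ periods and do not exclude rare recoveries at much later times. Theorem 3 holds at all times and allows minibatch noise, but it excludes feedback from a period's perturbations to that period's gradients. All results concern the update rule (2), so they do not limit other ZO estimators, and they do not dispute the benchmark accuracies reported in [9].
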